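# On the Power of Stochastic Excitation in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic firing is widely regarded as a computational resource for spiking neural networks (SNNs). Its value is hard to quantify, because a deterministic leaky integrate-and-fire (LIF) network with real weights can store arbitrarily many bits in one membrane potential. This work measures that value for discrete-time recurrent LIF networks with instantaneous synapses and a readout that is affine in the spikes. For networks with hard reset, we prove two complementary results.

1. Six neurons, one of them stochastic, give a bounded unbiased estimate of the overlap of two consecutive spike trains of length $n$. A deterministic network running for $3n$ steps needs $\Theta(n/\log n)$ neurons to reach any fixed uniform error below $1/4$, even with arbitrary real weights and leaks.
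2. For every efficiently samplable excitation function, the noise of $N$ neurons over $T$ steps can be replaced, at fixed accuracy, by $N\,\mathrm{polylog}(NT)$ deterministic neurons and a seed of as many bits.

Hence, with a bounded number of input channels, the largest possible saving from stochastic excitation in the worst case is a factor $T$, up to polylogarithmic factors. Under any fixed input distribution the saving is at most polylogarithmic. Both results extend, with weaker bounds, to soft reset with leak factors at most one.

## 1 Introduction

A spiking neuron integrates its input in an analog membrane potential and reveals that potential only through binary spikes. Zhang et al. [1] argued that these *intrinsic structures*, the integration operation and the firing-reset mechanism, shape what an SNN can do alongside its weights. They proposed *stochastic excitation*, in which a neuron fires with a probability that depends on its potential.

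This raises a basic question: what does stochastic excitation achieve that no choice of deterministic parameters can? Maass [2] describes noise as a resource, and [1, Section 5.2] states a polynomial advantage of one stochastic neuron over LIF neurons. Simulations suggest instead that deterministic circuits can stand in for noise [4, 5].

The rigorous separations known to us concern neurons without a persistent potential [6, 7], for which $N$ neurons have only $2^N$ states. State counting fails for LIF networks. For example, a neuron with leak factor $1/2$ records a whole spike train in the binary digits of its potential, and a constant number of neurons can then test two long trains for equality.

We show that the answer depends on how error is measured. For hard reset, there are two conclusions.

- If accuracy is required on every input, one stochastic neuron can be worth a nearly linear number of deterministic neurons. This gap is essentially the largest possible.
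- If accuracy is required on average under a fixed distribution, stochastic excitation saves at most a polylogarithmic factor.

Both follow from one structural fact: a deterministic network can store an unlimited amount of information, but its firing-reset mechanism lets it read back very little.

| Intrinsic structure | Cost |
|---|---|
| One stochastic neuron, either reset (mean readout) | 6 neurons |
| Deterministic, hard reset, any leaks | $\Theta(n/\log n)$ neurons |
| Deterministic, soft reset, leak $1$ or half-life at most $\tau$ | $\Omega(n/(\tau\log^3 n))$ neurons plus synapses |
| Deterministic, soft reset, leaks at most $1$ | $\Omega(n^{1/3}/\log n)$ neurons |
| Deterministic, soft reset, leak $2$ allowed | 2 neurons, with $n$-bit potentials |

**Table 1.** Cost of approximating the overlap of two spike trains within a fixed $\varepsilon<1/4$ on every input, in $3n$ steps.

The paper makes three contributions.

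- **A Bottleneck of Firing-Reset Mechanisms.** We bound how much the analog state of a recurrent network can affect its later spikes, with no assumption on the size or precision of the weights. See Theorems 1 and 2.
- **Separation of Stochastic from Deterministic Excitation.**
  - Theorems 3 to 5 and Proposition 1 establish Table 1.
  - Theorem 6 gives an exponential gap for a total Boolean function.
- **Replacement of Noise by a Spiking Circuit.** Theorem 7 gives a pseudorandom generator for SNNs with real weights, implemented in real time by deterministic neurons. Corollary 8 derives the limits on the value of noise.

Section 2 fixes notation, and Section 3 presents the model and the bottleneck. Section 4 contains the separations, Section 5 the replacement of noise, and Section 6 the conclusions. All proofs are completed in the appendix.

## 2 Notations

Let $[n]=\{1,\dots,n\}$, let $\mathbb 1[\cdot]$ be an indicator, and let $\log$ have base two. We assume $T\ge2$ and put $\Lambda=\log(T+1)$. The *density* of a subset of a finite set is its probability under the uniform distribution.

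A subset of $\mathcal X\times\mathcal Y$ is *blocky* [13] if it equals $\{(x,y):\varphi(x)=\psi(y)\}$ for some functions $\varphi,\psi$. Equivalently, it is a union of *blocks* $A_l\times B_l$ in which the sets $A_l$ are pairwise disjoint and so are the sets $B_l$.

## 3 Spiking Dynamics and the Bottleneck of Firing-Reset Mechanisms

A network has $N$ neurons, $M$ input channels and a horizon $T$. Its input is $x(0),\dots,x(T-1)\in\{0,1\}^M$.

**Integration Operation.** For $t\in[T]$, neuron $i$ forms the potential
$$
v_i(t)=\beta_i u_i(t-1)+\sum_{j}W_{ij}s_j(t-1)+\sum_j W^{\mathrm{in}}_{ij}x_j(t-1)+b_i. \tag{1}
$$
Here $s_j$ is the spike of neuron $j$, $u_i$ is the potential after reset, and $\beta_i\ge0$ is the leak factor. The cases $\beta_i<1$, $\beta_i=1$ and $\beta_i>1$ correspond to the dissipative, conservative and energy-diffuse regimes of [1]. A neuron with $\beta_i=0$ is *memoryless*. The number of synapses, $P$, is the number of nonzero entries of $W$ and $W^{\mathrm{in}}$.

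**Firing-Reset Mechanism.** A deterministic neuron emits $s_i(t)=\mathbb 1[v_i(t)\ge\theta_i]$. A stochastic neuron fires with probability $p(v_i(t)-\theta_i)$, independently of the others given the past, where $p$ is a fixed *excitation function*. A stochastic network may contain both kinds.

If the neuron is silent, then $u_i(t)=v_i(t)$. If it fires, a *hard reset* sets $u_i(t)=r_i$, as in [1], and a *soft reset* sets $u_i(t)=v_i(t)-r_i$. We consider three classes.

- **(H)** All resets are hard. The leak factors are unrestricted.
- **(S$_\tau$)** Every soft-reset neuron has $\beta_i^\tau\le1/2$ or $\beta_i=1$, where $\tau$ is a positive integer.
- **(S)** Every soft-reset neuron has $\beta_i\le1$.

**Readout.** The output is $f(x)=c_0+\sum_{i,t}c_{it}s_i(t)$. This includes firing rates and leaky readout units. Weights, biases, thresholds, reset values and readout coefficients are arbitrary real numbers. The initial state $(u(0),s(0))$ is part of the network.

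**Earlier Studies.** Maass [3] separated noisy spiking neurons from sigmoidal networks; there, noise is tolerated rather than exploited. Analog noise can reduce computational power [9], and coin flips do not enlarge the polynomial-time power of saturated-linear networks with real weights [8]. For memoryless neurons, Hitron and Parter [6] separated randomized from deterministic timers, and Hitron, Musco and Parter [7] related SNNs to streaming algorithms. Nguyen et al. [10] counted the spike trains of a first-layer LIF neuron under static input.

### 3.1 Counting the Continuations of a State

**Theorem 1.** *Consider a deterministic network, a time $t_0$, and fixed inputs $x(t)$ for $t\ge t_0$. As the state $(u(t_0),s(t_0))$ ranges over $\mathbb R^N\times\{0,1\}^N$, the network produces at most $2^\kappa$ spike trains $(s(t_0),\dots,s(T))$, where*
$$
\kappa=\begin{cases}
O(N\Lambda)&\text{in class (H)},\\
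O\big(\tau(N+P)\Lambda^3\big)&\text{in class (S}_\tau),\\
O\big(\sqrt{N(N+P)T}\,\Lambda^{3/2}\big)&\text{in class (S)}.
\end{cases}
$$
*The implied constants are absolute.*

A hard reset erases the stored potential at the first spike, so the first case is easy. A soft reset erases nothing, and the network may try to locate a stored potential by binary search. Such a search needs corrections at ever smaller scales. These corrections have distinct subset sums, and a counting argument shows that short spike patterns cannot supply many of them. The proof is in Appendix A.

### 3.2 From Continuations to Blocky Sets

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal X$ index at most $2^a$ input sequences before $t_0$, where $a$ is a positive integer. Let $\mathcal Y$ index any family of input sequences from $t_0$ onward. For every $\gamma\in\mathbb R$, the set $\mathcal X\times\mathcal Y$ can be partitioned into at most*
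$$
R=2^{\kappa+1}(2a+2)^{N+1}
$$
*blocky sets, on each of which $\mathbb 1[f\ge\gamma]$ is constant.*

Theorem 2 takes the place of state counting. The states that produce a given continuation form a box, and a box splits into few dyadic boxes, as in a range tree. The proof is in Appendix B.

**Summary of Section 3.** The past and the future of a deterministic network interact through few blocky sets. Section 4 uses this to prove lower bounds, and Section 5 uses it to recycle random bits.

## 4 Stochastic Excitation in the Worst Case

### 4.1 Delayed Comparison with Six Neurons

A single channel carries a sample train at times $1,\dots,n$ and a test train at times $n+1,\dots,2n$. It is silent at all other times. The target is the overlap
$$
g_n(x)=\frac1n\sum_{j=1}^n x(j)\,x(n+j).
$$

**Theorem 3.** *Let $n\ge2$ and $\beta\in(0,1]$, and suppose that $p$ takes the value $\frac1{2n}$ or $1-\frac1{2n}$. For either reset there is a network with horizon $2n+1$ such that, on every input,*
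$$
0\le f(x)\le2e\qquad\text{and}\qquad \mathbb E f(x)=g_n(x).
$$
*It has one neuron with leak factor $\beta$ and five memoryless neurons, one of which is stochastic.*

The hypothesis holds for the logistic function and, for large $n$, for the excitation functions of [1]. Averaging $k$ copies gives mean square error at most $2e/k$ on every input. Thus a number of neurons independent of $n$ reaches any fixed accuracy and confidence in one run.

The network chooses a random time, remembers one input bit, and waits $n$ steps. Appendix C gives the construction.

### 4.2 Approximation Complexity of Deterministic Networks

One deterministic neuron achieves error $1/4$, by relaying the input and reading out $\frac1{2n}\sum_t x(t)-\frac14$. Every smaller constant error is expensive.

**Theorem 4.** *Fix $0\le\varepsilon<1/4$, and let $T\ge2n+1$. If a deterministic network satisfies $|f(x)-g_n(x)|\le\varepsilon$ for all sample and test trains, then*

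1. *$N=\Omega(n/\log T)$ in class (H);*
2. *$N+P=\Omega\big(n/(\tau\log^3T)\big)$ in class (S$_\tau$);*
3. *$N=\Omega\big((n^2/T)^{1/3}/\log T\big)$ in class (S).*

*The implied constants depend only on $\varepsilon$.*

By Theorem 2, the output of a small network stays on one side of $1/4$ on a large rectangle of inputs. By concentration of measure, every large rectangle contains a nearly equal pair of trains and a nearly complementary pair. The second step is the familiar rectangle argument for gap Hamming distance; compare [12]. The proof is in Appendix D.

**Theorem 5.** *For large $n$, some deterministic network of class (H) with $O(n/\log n)$ neurons and horizon $3n$ computes $g_n$ exactly.*

The construction is in Appendix E. At horizon $3n$, the first bound of Theorem 4 is therefore tight. For fixed $\tau$, the second is tight up to logarithmic factors, since a chain of $n$ relays and one coincidence detector computes $g_n$.

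### 4.3 Separation for a Boolean Function

The advantage persists for yes-or-no questions with no promise on the input. Let the spikes at times $d,2d,\dots,(6n+1)d$ spell four nonnegative integers $X,Z,Y,V$, in this order, with $n$, $2n+1$, $n$ and $2n$ bits. Put $\chi_n=\mathbb 1[Z=XY+V]$, ignoring the input at other times.

**Theorem 6.** *Suppose that $p$ takes some value in $(0,1)$. For large $n$, some $d=\mathrm{polylog}(n)$ and $T=(6n+2)d$, a stochastic network of $\mathrm{polylog}(n)$ neurons outputs $\chi_n$ with probability at least $2/3$ on every input. Every deterministic network with $\mathbb 1[f\ge1/2]=\chi_n$ obeys the lower bound of Theorem 4 for its class.*

The function is a variant of the integer inner product, which Chattopadhyay, Lovett and Vinyals [11] used to separate randomness from equality queries. Theorem 2 brings SNNs within reach of such arguments. The proof is in Appendix F.

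### 4.4 Discussions about the Integration Operation

In class (H), the proofs of Theorems 1, 2 and 4 use only that $v_i(t)$ is a nondecreasing function of $u_i(t-1)$. This function may depend arbitrarily on $t$, $s(t-1)$ and $x(t-1)$. The bound $\Omega(n/\log T)$ therefore also covers monotone nonlinear neurons and time-varying weights.

Two changes to the integration operation do remove the bottleneck.

**Proposition 1.** *Two deterministic neurons compute $g_n$ exactly if one has soft reset and $\beta=2$. Three hard-reset neurons do so if linear couplings between potentials, the self-connections of [1], are added to (1).*

*Proof.* Take $v(t)=2u(t-1)+2^{1-n}x(t-1)$ with $\theta=r=1$, starting at rest, and set $x(t)=0$ for $t<0$. Induction gives $v(t)=\sum_{l=1}^n2^{l-n}x(t-l)$ and $s(t)=x(t-n)$. A second neuron detects $s(t)=x(t)=1$, and its spike count is $ng_n$.

For hard reset, note that $v(t)=2v(t-1)-2s(t-1)+2^{1-n}x(t-1)$. A neuron with threshold $3$ never fires and can hold $v$. A neuron coupled to it forms the same right-hand side and emits $s$. ∎

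These networks need potentials with $n$ exact bits. In contrast, for $\beta=1$, the deterministic neurons of Theorem 3 hold integers of size $O(n)$.

## 5 Replacing Stochastic Excitation by Deterministic Circuits

### 5.1 A Pseudorandom Generator Made of Spiking Neurons

Call $p$ *samplable* if the following holds for every $b$. Some Boolean circuit with $\mathrm{poly}(b)$ gates turns uniform bits into bits $z_l$ such that, for suitable real numbers $a_l$,
$$
\sup_{v\in\mathbb R}\Big|\Pr\Big[a_0+\sum_{l\ge1} a_lz_l\le v\Big]-p(v)\Big|\le2^{-b}.
$$

Numerical inversion by bisection shows that the logistic function and the clipped ramp are samplable. So is the exponential function of [1], extended by $0$ below its range and by $1$ above it. Its truncated version needs one more output bit for the atom at the truncation point.

In this section, $\tilde O$ hides a factor polynomial in $\log(2NT/\varepsilon)$. The polynomial depends only on $p$.

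**Theorem 7.** *Let $p$ be samplable and $0<\varepsilon<1$. For a stochastic network of class (H), (S$_\tau$) or (S), put*
$$
Q=N,\qquad Q=\tau(N+P),\qquad\text{or}\qquad Q=\sqrt{N(N+P)T},
$$
*respectively. There are deterministic networks $f_\sigma$ of the same class and horizon, each with $\tilde O(Q)$ neurons, indexed by a seed $\sigma$ of $\tilde O(Q)$ bits, such that*
$$
\big|\Pr_\sigma[f_\sigma(x)\ge\gamma]-\Pr[f(x)\ge\gamma]\big|\le\varepsilon
$$
*for every input $x$ and every $\gamma\in\mathbb R$. Each $f_\sigma(x)$ is the value of the original readout on some spike train.*

The generator is that of Impagliazzo, Nisan and Wigderson [14], with a small-bias set in the style of [15]. Its usual analysis needs a state of few bits. Meka and Zuckerman [16] removed that need for halfspaces, and Theorem 2 removes it for recurrent SNNs. We must also inject noise without corrupting the stored potentials, which we do with two alternating copies of each neuron. The proof is in Appendix G.

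### 5.2 Limits on the Value of Stochastic Excitation

**Corollary 8.** *In the setting of Theorem 7, suppose that the readout lies in $[0,1]$ on all spike trains. Write $F(x)=\mathbb Ef(x)$.*

1. *For every input distribution $\mu$, a deterministic network with $\tilde O(Q/\varepsilon^2)$ neurons approximates $F$ within $\varepsilon$ in $L^2(\mu)$.*
2. *For every distribution of labelled inputs and every $\gamma$, a deterministic network with $\tilde O(Q)$ neurons has classification error at most $\varepsilon$ above that of $\mathbb 1[f\ge\gamma]$.*
3. *A deterministic network with $\tilde O(QMT/\varepsilon^2)$ neurons approximates $F$ within $\varepsilon$ on every input.*

*Proof.* Apply Theorem 7 with error $\varepsilon/2$. Integration over $\gamma\in[0,1]$ gives $|\mathbb E_\sigma f_\sigma(x)-F(x)|\le\varepsilon/2$. Draw $k$ independent seeds and average the networks. At each $x$, the expected square error is at most $\varepsilon^2/4+1/(4k)$. Taking $k=\lceil\varepsilon^{-2}\rceil$ and averaging over $\mu$ proves part 1.

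Part 2 follows by choosing the best single seed. Part 3 is Newman's argument [17]: use Hoeffding's inequality and a union bound over the $2^{MT}$ inputs, with $k=O(MT/\varepsilon^2)$. ∎

### 5.3 Discussions about the Value of Noise

Consider class (H) at fixed accuracy. For one input channel, part 3 shows that determinism costs at most a factor $T\,\mathrm{polylog}(NT)$ in neurons. Theorems 3 and 4 show that a factor of order $T/\log T$ can be necessary.

Under a fixed distribution the cost is polylogarithmic and does not depend on $M$. An advantage polynomial in $M$ under a fixed measure, of the kind stated in [1], is thus impossible in our model when $N$ and $T$ are polynomial in $M$. This comparison allows the deterministic network to be recurrent. It does not address feed-forward comparison networks or continuous spike times.

## 6 Conclusions

For discrete-time recurrent LIF networks with hard reset and samplable excitation, we determined the largest saving from stochastic excitation up to polylogarithmic factors. With a bounded number of input channels, it is nearly linear in the horizon for uniform approximation. It is at most polylogarithmic under a fixed distribution. Both statements come from the limited ability of the firing-reset mechanism to read stored potentials.

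For soft reset with arbitrary leak factors in $[0,1]$, we do not know the exact cost of the overlap, which lies between $\Omega(n^{1/3}/\log n)$ and $O(n)$ neurons. Neurons with further analog variables, such as synaptic currents or adaptive thresholds, are also left open.

---

# Appendix

## A Full Proof for Theorem 1

The following lemma is Erdős's counting argument for distinct subset sums, applied to vectors of polynomials.

**Lemma A.** *Let $w\in\mathbb R^m$, $\beta\in\mathbb R$, $h\le T$, and let $g$ be a positive integer. Let $Z_1,\dots,Z_h$ be $m$-vectors of polynomials with coefficients in $\{0,1\}$ and degree less than $g$. If the numbers $\rho_k=\langle w,Z_k(\beta)\rangle$ are nonzero and satisfy $|\rho_{k+1}|\le|\rho_k|/2$, then $h\le mg\Lambda$.*

*Proof.* Each $|\rho_k|$ exceeds the sum of all later magnitudes, so the $2^h$ subset sums are distinct. A subset sum is determined by the corresponding sum of the $Z_k$, which has $mg$ coefficients in $\{0,\dots,T\}$. Hence $2^h\le(T+1)^{mg}$. ∎

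**Encoding by misses.** Shift time so that $t_0=0$. Choose one initial state for each possible spike train, and a bounded half-open interval containing all their potentials.

For each neuron we give a rule that predicts $s_i(t)$ from the inputs and $s(0),\dots,s(t-1)$. A *miss* is a time at which the prediction is wrong. The whole spike train is determined by $s(0)$ and the misses. If neuron $i$ never has more than $K_i$ misses, we may therefore take
$$
\kappa=N+\Lambda\sum_iK_i. \tag{2}
$$

A memoryless neuron can be predicted exactly. For a hard-reset neuron, predict silence until its first spike at a positive time. After that spike its potential is known. Thus $K_i\le1$, which settles class (H).

**The rule for soft reset.** Fix a soft-reset neuron with $0<\beta\le1$ and drop its index. Let $m$ be its number of incoming synapses plus two. We have
$$
v(t)=\beta^tu(0)+\sum_{l=1}^t\beta^{t-l}I(l),
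$$
where $I(l)$ is the current in (1), together with the reset term $-\beta r s(l-1)$ when $l\ge2$. The neuron fires at time $t$ exactly when $u(0)\ge c(t)$, where
$$
c(t)=\beta^{-t}\Big(\theta-\sum_{l=1}^t\beta^{t-l}I(l)\Big).
$$
This number is determined by the inputs and the earlier spikes.

Maintain the interval $[\mathrm{lo},\mathrm{hi})$ of values of $u(0)$ that are consistent with the earlier comparisons. Predict a spike exactly when $c(t)$ is at most its midpoint. At a miss we have $\mathrm{lo}<c(t)<\mathrm{hi}$, and the new interval has length $\min\{c(t)-\mathrm{lo},\ \mathrm{hi}-c(t)\}$.

Let $t_1<\dots<t_K$ be the misses, let $L_k>0$ be the length just after the $k$-th, and put $d_k=|c(t_{k+1})-c(t_k)|$. Then $L_{k+1}\le L_k/2$. The point $c(t_k)$ is an endpoint of an interval of length $L_k$ containing $c(t_{k+1})$. It also lies outside the interior of the interval held just before miss $k+1$. Hence
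$$
L_{k+1}\le d_k\le L_k,\qquad\text{so}\qquad 0<d_{k+1}\le d_k\quad\text{and}\quad d_{k+2}\le d_k/2. \tag{3}
$$

Put $g_k=t_{k+1}-t_k$, so that $\sum_kg_k\le T$. Direct calculation gives
$$
\rho_k:=\beta^{t_{k+1}}\big(c(t_{k+1})-c(t_k)\big)=\sum_{j=0}^{g_k-1}\beta^j\big[(1-\beta)\theta-I(t_{k+1}-j)\big].
$$
The bracket is a fixed linear form in $m$ bits: the constant $1$, the neuron's own spike, and its presynaptic spikes and inputs. Therefore $\rho_k=\langle w,Z_k(\beta)\rangle$, with $w$ fixed and $Z_k$ a vector of $0/1$ polynomials of degree less than $g_k$. Moreover, $|\rho_k|=\beta^{t_{k+1}}d_k>0$.

**Class (S).** Fix a real $g>0$, and keep every second index among those with $g_k\le g$. By (3) and $\beta\le1$, the retained $|\rho_k|$ at least halve at each step. Lemma A gives
$$
\#\{k:g_k\le g\}\le2mg\Lambda. \tag{4}
$$
At most $T/g$ gaps exceed $g$. Optimizing over $g$ yields $K\le1+\sqrt{8mT\Lambda}$. The values of $m$ sum to at most $P+2N$, so (2) and the Cauchy–Schwarz inequality prove the claim.

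**Class (S$_\tau$).** Suppose first that $\beta=1$, and keep every second index. The subset sums of the retained $\rho_k$ are distinct. Each is determined by a vector $\sum Z_k(1)\in\{0,\dots,T\}^m$. Hence $K\le1+2m\Lambda$.

Now suppose that $\beta^\tau\le1/2$. For $a=1,2,4,\dots$, consider the $h$ indices with $a\tau<g_k\le2a\tau$. If $k<k'$ are two of them, then (3) gives
$$
|\rho_{k'}|\le\beta^{g_{k'}}|\rho_k|\le\beta^{a\tau}|\rho_k|.
$$
List the numbers $\beta^{j\tau}\rho_k$ for $0\le j<a$, ordered first by $k$ and then by $j$. Their magnitudes at least halve at each step. There are $ha\le T$ of them, and they come from $0/1$ polynomials of degree less than $3a\tau$. Lemma A gives $ha\le3am\tau\Lambda$, that is, $h\le3m\tau\Lambda$.

At most $2\Lambda$ values of $a$ occur, and (4) handles the gaps up to $\tau$. Thus $K\le9m\tau\Lambda^2$, and (2) completes the proof. ∎

## B Full Proof for Theorem 2

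Each $x\in\mathcal X$ determines the vector $s(t_0)$ and $N+1$ real coordinates: the potentials $u_i(t_0)$ and the readout accumulated up to $t_0$. Replace each coordinate by its rank among the distinct values that it takes on $\mathcal X$. Ranks are integers in $[0,2^a)$.

Fix $y\in\mathcal Y$ and number its at most $2^\kappa$ possible continuations. An *outcome* consists of one such number and a value of $\mathbb 1[f\ge\gamma]$.

Once the continuation is prescribed, each $v_i(t)$ is a nondecreasing function of $u_i(t_0)$ alone, and the remaining readout is a constant. The pasts that give an outcome are therefore exactly those with a prescribed $s(t_0)$ whose ranks lie in a product of $N+1$ intervals.

An integer interval is the disjoint union of its maximal dyadic subintervals, with at most two of each of the $a+1$ lengths. Label the pair $(x,y)$ by its outcome and by two data for each coordinate: the length of the dyadic piece containing the rank, and whether it is the first or second piece of that length. There are at most $R$ labels, and a label determines $\mathbb 1[f\ge\gamma]$.

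Fix a label. Let $\varphi(x)$ list $s(t_0)$ and the dyadic intervals of the specified lengths that contain the ranks of $x$. Let $\psi(y)$ list the spike vector and dyadic intervals that the label specifies for $y$, or be a special symbol if they do not exist. Then $(x,y)$ has this label exactly when $\varphi(x)=\psi(y)$. ∎

## C Full Proof for Theorem 3

Put $q=1/(2n)$. Neuron 1 is stochastic and memoryless, with a constant potential. Either its spikes or its silences form independent Bernoulli$(q)$ variables $\xi(t)$, $t\ge1$, which we call *events*. In both cases $\xi$ is affine in its spike. Initialize $\xi(0)=0$, and start all other neurons with zero potential and no spike.

Four neurons are memoryless. With all right-hand sides evaluated at time $t-1$, they are
$$
\begin{aligned}
s_2(t)&=\mathbb 1[s_2+\xi\ge1], & s_3(t)&=\mathbb 1[2s_3+s_2+\xi\ge2],\\
s_4(t)&=\mathbb 1[2s_4+\xi+x\ge2], & s_6(t)&=\mathbb 1[3s_6+s_4+s_5+x-4s_3\ge3].
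\end{aligned}
$$
Neuron 5 has leak factor $\beta$, current $s_2(t-1)-s_5(t-1)$ and threshold $\theta=\sum_{l=0}^{n-2}\beta^l$. It resets either to zero or by subtracting $\theta$.

Let $J$ be the time of the first event. Then $s_2(t)=1$ exactly for $t>J$. Neuron 5 first reaches its threshold, with equality, at time $J+n$. Both resets return it to zero, and its next spike is at time $J+2n>2n$.

Neuron 3 fires from the step after the second event onward, and it silences neuron 6. Neuron 4 fires from the step after an event coincides with an input spike. It follows that $s_6(2n+1)=1$ exactly when these three conditions hold:

- there is exactly one event in $[2n-1]$;
- its time satisfies $J\le n$;
- $x(J)=x(J+n)=1$.

Consequently,
$$
\mathbb E\,s_6(2n+1)=q(1-q)^{2n-2}\sum_{j=1}^nx(j)x(n+j)=\gamma_n\,g_n(x),
$$
where $\gamma_n=\frac12(1-q)^{2n-2}\ge\frac1{2e}$. Take $f=s_6(2n+1)/\gamma_n$. ∎

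## D Full Proof for Theorem 4

We use the bounded differences inequality [19]. If $\phi:\{0,1\}^n\to\mathbb R$ changes by at most one when a bit is flipped, then each of the events $\phi\ge\mathbb E\phi+t$ and $\phi\le\mathbb E\phi-t$ has density at most $e^{-2t^2/n}$.

Put $\delta=(1/4-\varepsilon)/3$ and $\alpha=e^{-\delta^2n/2}$. Any two sets of density at least $\alpha$ are within Hamming distance $\delta n$. To see this, let $\phi$ be the distance to the first set. The lower tail gives $\mathbb E\phi\le\delta n/2$. The upper tail shows that the minimum of $\phi$ on the second set is at most $\mathbb E\phi+\delta n/2$.

Let $A$ be a set of sample trains and $B$ a set of test trains, each of density at least $2\alpha$. Trains with fewer than $(1/2-\delta)n$ spikes have density at most $\alpha$. After removing them from $A$, we still find a pair in $A\times B$ at distance at most $\delta n$. For this pair,
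$$
g_n\ge\tfrac12-2\delta\qquad\text{and hence}\qquad f>\tfrac14 .
$$
Applying the distance bound to $A$ and the bitwise complements of the trains in $B$ gives a pair with $g_n\le\delta$, and hence $f<1/4$. So $\mathbb 1[f\ge1/4]$ is not constant on $A\times B$.

Apply Theorem 2 with $t_0=n+1$, $a=n$ and $\gamma=1/4$. Some blocky set has density at least $1/R$. If its blocks have side densities $a_l$ and $b_l$, then
$$
\frac1R\le\sum_la_lb_l\le\max_l\min\{a_l,b_l\}\sum_l(a_l+b_l)\le2\max_l\min\{a_l,b_l\}<4\alpha .
$$
Therefore
$$
\kappa+(N+1)\log(2n+2)=\Omega(n). \tag{5}
$$
The second term is $O(N\Lambda)$, so it is absorbed by each bound in Theorem 1. This proves parts 1 and 2. For part 3, use $P\le N(N+1)$ to obtain $N^{3/2}T^{1/2}\Lambda^{3/2}=\Omega(n)$. ∎

## E Full Proof for Theorem 5

A *timer* fires once, at a prescribed time $t^*$. For $t^*\ge1$, take a neuron with $\beta=1$, initial potential zero, bias $1$, threshold $t^*$ and reset value $-T$. For $t^*=0$, use an initial spike.

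Split $[n]$ into $O(n/\log n)$ intervals of length at most $k=\lfloor\frac14\log n\rfloor$. Each interval determines one window in the sample train and one in the test train. Give it the following neurons:

- four timers and a self-exciting memoryless neuron that is active exactly during the two windows;
- a memoryless gate that relays the input during these windows;
- an accumulator, initially at zero, with $\beta=1/2$, threshold $2$ and weight $1$ from the gate.

The accumulator stays below its threshold. Its potential $U$ at time $2n+2$ is a sum of distinct powers of two, and so determines the bits in both windows. List the possible values as $U_1>\dots>U_r$, where $r\le4^k\le\sqrt n$.

Add $\lfloor\sqrt n\rfloor$ shared timers, the $l$-th firing at time $2n+1+l$. They can deliver any prescribed sequence of currents to each accumulator. Choose these currents so that, until it fires, its potential at time $2n+2+l$ is
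$$
2+2^{-l}(U-U_l).
$$
The first spike then occurs at the index $l$ with $U=U_l$. A sufficiently negative reset value prevents a second spike. Give the spike at index $l$ the readout weight equal to the contribution to $g_n$ of the bits encoded by $U_l$. The total readout is $g_n$. ∎

## F Full Proof for Theorem 6

**Circuits as networks.** Insert relays into a Boolean circuit of size $S$ and depth $d$, so that every wire joins consecutive layers. This gives $O(Sd)$ gates, each of which is a memoryless neuron. For every $t$, the output at time $t+d$ is the value of the circuit on its input at time $t$. Feeding the output layer back implements a state machine
$$
y(t+d)=\Phi\big(y(t),x(t)\big). \tag{6}
$$

**Upper bound.** If $\Delta=Z-XY-V$ is nonzero, it has at most $2n+1$ prime divisors. By Chebyshev's estimate, a uniform integer in $[2^{\lceil2\log n\rceil}]$ is a prime not dividing $\Delta$ with probability $\Omega(1/\log n)$. So $O(\log n)$ independent moduli detect $\Delta\neq0$ with probability at least $3/4$.

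A machine with $O(\log^2n)$ bits stores these moduli, a position counter, and the residues of the four integers. It accepts when all congruences hold. Its update circuit has polylogarithmic size, so (6) implements it.

At its first update, the machine reads each random bit as the parity of $O(\log n)$ stochastic neurons whose firing probability is a constant in $(0,1)$. Each bit then has bias at most $n^{-2}$, which changes the error probability by $o(1)$.

**Lower bound.** Cut the input after $X$ and $Z$. The matrix of $\chi_n$ has $2^{3n+1}$ rows $(X,Z)$, $2^{3n}$ columns $(Y,V)$, and $2^{4n}$ ones.

Two distinct points lie on at most one line. Every block of ones therefore has a single row or a single column, and a blocky set of ones has at most $2^{3n+1}+2^{3n}$ entries. Theorem 2, with $a=3n+1$, gives $R\ge2^n/3$. The three bounds follow as they did from (5). ∎

## G Full Proof for Theorem 7

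**Step 1: Random thresholds.** Take $b=\lceil\log(2NT/\varepsilon)\rceil$. Let each stochastic neuron fire when
$$
v(t)\ge\theta+a_0+\eta(t),\qquad \eta(t)=\sum_{l\ge1}a_lz_l(t-1),
$$
where the bits $z(t-1)$ are a fresh output of its sampling circuit. Each conditional firing probability changes by at most $2^{-b}$. The law of the spike train thus changes by at most $\varepsilon/2$ in total variation. Absorb $a_0$ into $\theta$, put $\eta(0)=0$, and regard the bits $z$ as new input channels.

**Step 2: Fixed thresholds.** Let $I(t)$ be the original current of the neuron. For soft reset, use the current $I(t)-\eta(t)+\beta\eta(t-1)$, with relays supplying the delayed bits. By induction the new potential is $v(t)-\eta(t)$, so the fixed threshold $\theta$ gives the right spikes.

For hard reset, the correction $\beta\eta(t-1)$ must be omitted after a spike. We use two copies $c\in\{0,1\}$, with spikes $S_c$ and the original leak factor, threshold and reset value. At each time one copy is *active*, as indicated by $e_c(t)\in\{0,1\}$. The other is forced to fire. The simulated spike is
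$$
s(t)=S_0(t)+S_1(t)-1,
$$
and the roles are exchanged after each simulated spike. Checking the two cases gives
$$
e_0(t)=1-e_0(t-1)+S_1(t-1)-S_0(t-1),\qquad e_1(t)=1-e_0(t).
$$
Let a memoryless neuron emit $e_0$. Then $e_c(t)$ is affine in the spikes at time $t-1$. Further memoryless neurons can therefore emit $e_c(t)z_l(t-1)$ at time $t$. Copy $c$ receives the current
$$
I(t)-\eta(t)+\beta\,e_c(t-1)\,\eta(t-1)+H\big(1-e_c(t)\big),
$$
which is affine in the spikes and inputs at time $t-1$.

Start both copies at potential $u(0)$, with $e_0(0)=1$, $S_0(0)=s(0)$, $S_1(0)=1$, and the product neurons silent. An inactive copy always starts its step from $r$ or $u(0)$, so a sufficiently large $H$ forces it to fire.

The active copy has potential $v(t)-\eta(t)$. This holds at $t=1$, and there are two cases for later times.

- If it was active at time $t-1$, it did not fire, and the third term cancels the old noise.
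- If it was inactive at time $t-1$, both it and the simulated neuron have just been reset to $r$, and the third term vanishes.

Substituting $S_0+S_1-1$ for $s$ in all synapses and in the readout gives an exact simulation. The result is a deterministic network of the same class with $N'=\tilde O(N)$ neurons and $O(P)+\tilde O(N)$ synapses. Theorem 1 holds for it with $\kappa'=\tilde O(Q)$, and we may assume the trivial bound $\kappa'\le N'(T+1)$. Its noise channels are computed from $\nu=\tilde O(N)$ uniform bits per step.

**Step 3: The generator.** Let $h=\lceil\log T\rceil$, and let $\mathbb F$ be the field with $2^\ell$ elements, where
$$
\ell=\lceil\kappa'+\nu+CN'b\rceil
$$
and $C$ is a large constant. We define maps $G_j$ from $\mathbb F^{2j+1}$ to sequences of $2^j$ blocks of $\nu$ bits. The map $G_0$ returns the first $\nu$ bits of its argument. For $\sigma\in\mathbb F^{2j+1}$ and $\alpha,\zeta\in\mathbb F$, put
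$$
G_{j+1}(\sigma,\alpha,\zeta)=\big(G_j(\sigma),\,G_j(\sigma+E)\big),\qquad E=(\zeta,\zeta\alpha,\dots,\zeta\alpha^{2j}).
$$

A nontrivial additive character takes the value $(-1)^{\mathrm{Tr}(\zeta\pi(\alpha))}$ at $E$, where $\pi$ is a nonzero polynomial of degree at most $2j$. Its mean is $\Pr[\pi(\alpha)=0]\le\lambda:=2h\,2^{-\ell}$. Write $\mu$ for density. Fourier expansion and Parseval's identity give
$$
\big|\Pr[\sigma\in A,\ \sigma+E\in B]-\mu(A)\mu(B)\big|\le\lambda\sqrt{\mu(A)\mu(B)}.
$$
Sum this over the blocks of a blocky set and apply the Cauchy–Schwarz inequality. The probability of that set changes by at most $\lambda$ when $(\sigma,\sigma+E)$ is replaced by two independent seeds.

Fix the input $x$ and the level $\gamma$, and ignore blocks beyond the horizon. Let $\delta_j$ be the largest change in $\Pr[f\ge\gamma]$ caused by using $G_j$ instead of uniform bits in a window of $2^j$ steps. The maximum is over all windows and all fixed values of the bits outside the window. Then $\delta_0=0$.

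For a window of $2^{j+1}$ steps, apply Theorem 2 at its midpoint, with $\mathcal X=\mathcal Y=\mathbb F^{2j+1}$ indexing the seeds of the two halves. Making these seeds independent changes the probability by at most $R\lambda$, where
$$
R\le2^{\kappa'+1}\big(2(2h+1)\ell+2\big)^{N'+1}.
$$
Next condition on one half and replace the other by uniform bits, and then do the same for the remaining half. This gives $\delta_{j+1}\le2\delta_j+R\lambda$, so $\delta_h\le2^hR\lambda$.

Since $\log R\le\kappa'+O(N'(b+\log C))$, a large enough $C$ makes $\delta_h\le\varepsilon/2$. The seed of $G_h$ has $(2h+1)\ell=\tilde O(Q)$ bits.

**Step 4: Real-time implementation.** Fix a seed. Block $t$ of its output is computed by following the binary digits of $t$ through the recursion, with $O(h^2)$ field operations.

Binary polynomials of degree less than $\ell$ can be multiplied by circuits of size $\ell\,\mathrm{polylog}(\ell)$ and depth $\mathrm{polylog}(\ell)$ [18]. Reduction modulo a fixed polynomial takes two more multiplications. Including the samplers, the map $t\mapsto z(t)$ therefore has a circuit of size $\tilde O(Q)$ and depth $d'=\tilde O(1)$. Implement it by layers of memoryless neurons as in Appendix F.

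To supply its argument, take a layered $h$-bit adder of depth $d$ and fix one summand to $d$. By (6), this gives a clock $y(t+d)=y(t)+d \bmod 2^h$. Initialize every gate of both circuits with its value at time zero in the bi-infinite run with $y(t)=t+d'\bmod2^h$. The output layer then emits $z(t)$ at each time $t=0,\dots,T-1$.

Connect this layer to the noise channels of Step 2. The resulting deterministic network $f_\sigma$ has $\tilde O(Q)$ neurons, and it applies the original readout to the simulated spike train. The errors from Steps 1 and 3 sum to at most $\varepsilon$. ∎
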